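# The optimal constant of one-bit average consensus under Markovian switching: exact for two agents, within a degree factor for networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Controllable linear agents that receive one noisy bit of each neighbor's linearly compressed state can reach consensus at the rate $O(1/t)$. This paper asks how small the constant in that rate can be. The noise is Gaussian, and undirected topologies switch according to a finite ergodic Markov chain. Agents know the model, observe the current topology and share a random seed. They must approach the exact average of their compressed initial states with mean square error $O(1/t)$. For two agents, the optimal disagreement constant is exactly the noise variance divided by a Markov jump $H_\infty$ gain of the link. It is the same for every threshold, and real-valued measurements do not improve it. If almost sure convergence is also required and the threshold is common, the noise variance is replaced by the one-bit Cramér–Rao variance, which can be exponentially larger. On any jointly connected network, both constants are determined by a minimum spanning tree, up to a factor of 72 times the maximum degree. The stationary distribution of the chain does not determine them.

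**Index Terms—** average consensus, one-bit communication, lower bound, Markovian switching topologies, Cramér–Rao bound

## I. INTRODUCTION

### A. Background and motivation

A threshold sensor reports only whether a noisy signal lies below a fixed level. An, Wang, Zhao and Zhang [1] showed that such reports suffice for the consensus of controllable single-input linear multi-agent systems (MASs). Each agent compresses its state linearly to a scalar, and each neighbor receives one bit per step. The mean square disagreement is $O(1/t)$ under both fixed and Markovian switching topologies.

The estimation gain in [1] must exceed a multiple of $1/(f_M\pi_{\min})$. Here $f_M$ is the least noise density over the operating range, which is exponentially small when the states can be far from the threshold. The number $\pi_{\min}$ is the least stationary probability of a topology. It is natural to ask whether these quantities reflect limits of the sensing model or only of one algorithm.

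### B. Related literature

Binary-valued consensus of first-order agents was studied in [2], [3], and [1] extends the $O(1/t)$ rate of [3] to high-order agents. These works give upper bounds. For linear protocols with additive noise, Rajagopal and Wainwright [4] computed the asymptotic covariance. Chen et al. [5] proved that the order $1/t$ cannot be improved by the choice of open-loop gains.

When messages can be chosen independently of the states, coding gives much faster averaging [6], and cut-set arguments bound the computation time [7], [8]. In the model of [1], an agent can signal only by moving, as in Witsenhausen's problem [9]. Signaling therefore creates the very disagreement that is being measured.

Several ideas used below come from information theory.

- Sparse signaling attains the capacity per unit cost [10].
- Koch and Lapidoth [11] showed that a one-bit quantizer loses no capacity per unit energy if large, rare pulses are paired with a suitably chosen threshold. This is the closest antecedent of Design F below, where the threshold is fixed and the whole network moves instead.
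- Adapting power to the last state of a Markov channel appears in [12].
- Threshold decoding and confirmation followed by retransmission are taken from [13] and [14].
- Conditional independence given a transcript, and bounds indexed by partitions, are used in [15], [16].

To my knowledge, no earlier work determines the optimal constant over all controllers for this sensing model.

### C. Main contribution

The results concern protocols that approach the exact average at the mean square rate $O(1/t)$. The agents know the model, observe the topology and share a random seed. The noise has variance $\delta^2$, and each link $e$ has a gain $h_e$ defined in (4).

- For two agents, the optimal disagreement constant is exactly $\delta^2/h_e$, for all thresholds. It does not change if the quantizer is removed. It is approached by protocols that read only $O(\ln t)$ bits up to time $t$.
- If almost sure convergence is also required and the threshold is common, the constant for two agents is exactly $\sigma_*^2/h_e$. Here $\sigma_*^2$ is the worst one-bit Cramér–Rao variance over the operating range.
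- For $N$ agents, the same statements hold up to a factor $72d_{\max}$, with $1/h_e$ replaced by the weight of a minimum spanning tree. In particular, no such protocol has disagreement $o(1/t)$.
- The gain $h_e$ is governed by how well the link can be predicted one step ahead. Among chains with a given stationary distribution, independent switching has the smallest gains.

Section II formulates the problem, and Section III constructs the algorithm. Section IV contains the main theorems. Section V examines the switching law, Section VI gives two examples, and Section VII concludes. The main lemmas are proved in the appendices.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Basic concepts

The norm $\|\cdot\|$ is Euclidean. Kullback–Leibler divergence $D(\cdot\|\cdot)$ and mutual information $I(\cdot\,;\cdot)$ are measured in nats. The distribution function and density of $N(0,\delta^2)$ are $F$ and $f$.

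### B. Graph theory

At time $t$, the $N\ge2$ agents are linked by an undirected graph $G_{m(t)}$. The mode $m(t)$ is a Markov chain with transition matrix $\Pi=[p_{uu'}]$ and any initial distribution.

**Assumption 1.** The chain is finite, irreducible and aperiodic, with stationary distribution $\pi$. The union $G$ of the graphs $G_u$ is connected.

Let $\chi_e(t)$ be the indicator that the edge $e$ is present at time $t$. Let $d_{\max}$ be the maximum degree of $G$, and let $\lambda_N\le2d_{\max}$ be its largest Laplacian eigenvalue. We write $E_\pi$ for expectation when $m(0)\sim\pi$.

### C. Problem formulation

As in [1], the agents obey $x_i(t+1)=Ax_i(t)+Bu_i(t)$, with $x_i(t)\in\mathbb R^n$, a scalar input, and $(A,B)$ in Brunovsky form. Thus
$$x_i(t)=[\eta_i(t-n+1),\dots,\eta_i(t)]^\top,$$
and choosing $u_i(t)$ amounts to choosing $\eta_i(t+1)$.

The compression is $K=[b_1,\dots,b_{n-1},1]$, with polynomial $b(s)=s^{n-1}+b_{n-1}s^{n-2}+\dots+b_1$. When $\{i,j\}$ is present, agent $i$ receives
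$$s_{ij}(t)=\mathbb 1_{\{y_{ij}(t)\le c_{ij}\}},\qquad y_{ij}(t)=Kx_j(t)+d_{ij}(t).\tag{1}$$

**Assumption 2.** The noises $d_{ij}(t)$ are i.i.d. $N(0,\delta^2)$ and independent of the modes. The initial states satisfy $|Kx_i(0)|\le M$, where $M>0$. Moreover, $b(1)\neq0$.

The last condition is weaker than the requirement in [1] that all roots of $b$ lie inside the unit circle. Put
$$v=\frac{[1,\dots,1]^\top}{b(1)},\qquad \theta=\frac1N\sum_iKx_i(0),\qquad \Delta(t)=\sum_i\|x_i(t)-\bar x(t)\|^2,$$
where $\bar x(t)$ is the average state. An agent that stays at $zv$ *rests at level $z$*. Its compressed state is then $z$.

A *protocol* chooses $u_i(t)$ as a measurable function of $t$, $x_i(0)$, the bits received by $i$ so far, the modes $m(0),\dots,m(t)$, and a shared random seed. The seed is independent of everything else.

**Definition 1.** A protocol is *admissible* if there is a constant $C$ such that
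$$E\|x_i(t)-\theta v\|^2\le C/t\tag{2}$$
for all $i$, all $t\ge n$ and all initial states. Its *disagreement constant* is
$$\Gamma=\limsup_{t\to\infty}\ t\,\sup_{x(0)}E\Delta(t).\tag{3}$$

Let $\Gamma_{\rm ms}$ be the infimum of $\Gamma$ over admissible protocols. Let $\Gamma_{\rm as}$ be the infimum when, in addition, $x_i(t)\to\theta v$ almost surely for every initial state. Let $\Gamma_{\mathbb R}$ be the analogue of $\Gamma_{\rm ms}$ when agents receive $y_{ij}(t)$ itself.

**Remark 1.** Some target must be imposed, because all agents can reach the origin in $n$ steps without communicating. The target $\theta v$ is the limit that the controller of [1] would have with exact estimates. The actual algorithm of [1] is not claimed to reach this target, so the lower bounds below are not statements about that algorithm. They apply to every protocol that satisfies (2).

**Definition 2.** A *pulse* is a sequence $\xi(t)=[\eta(t-n+1),\dots,\eta(t)]^\top$, where $\eta(t)$ is a function of $m(0),\dots,m(t-1)$ and vanishes outside a fixed finite set of positive times. The *gain* of an edge $e$ is
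$$h_e=\sup_{\xi}\frac{E_\pi\sum_t\chi_e(t)\,(K\xi(t))^2}{E_\pi\sum_t\|\xi(t)\|^2},\tag{4}$$
where the supremum is over pulses with a nonzero denominator.

Since $\sum_t\|\xi(t)\|^2=n\sum_t\eta(t)^2$, the number $nh_e$ is the squared $\ell_2$-induced, or $H_\infty$, norm of the Markov jump system $\eta\mapsto\chi_eK\xi$; see [17] for such norms. Lemma 4 shows that $0<h_e<\infty$.

Give each edge of $G$ the weight $1/h_e$, and let $G_*$ be a minimum spanning tree. Denote its total weight by $W$ and its largest edge weight by $w_{\max}$.

When all thresholds equal $c$, put
$$\sigma_*^2=\max_{|z|\le M}\frac{F(c-z)\,(1-F(c-z))}{f(c-z)^2}.\tag{5}$$
This is the largest Cramér–Rao variance for estimating a resting level from one bit [18].

## III. ALGORITHM DESIGN

The agents rest almost all the time. At rare random times they hold a short session that adds digits to their common estimate of $\theta$. Digits are sent by pulses, and errors are detected by letting the sender and the receiver perform the same motion.

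### A. Communication protocol

Fix $\epsilon\in(0,1/4)$. For each edge $e$ of $G_*$, choose a pulse $\xi_e$ such that
$$E_\pi\sum_k\|\xi_e(k)\|^2=1,\qquad E_\pi\sum_k\chi_e(k)(K\xi_e(k))^2\ge(1-\epsilon)h_e.\tag{6}$$
Choose $\ell$ so that all these pulses vanish for $k>\ell-n$. Each agent $p$ stores a level $\hat\theta_p\in[-M,M]$.

A *slot* on the link from $j$ to $i$, with $e=\{i,j\}$, lasts $\ell$ steps. If it starts at time $t$, each agent $p$ holds a letter $\omega_p\in\{0,1\}$ and follows
$$x_p(t+k)=\beta_p(k)+\omega_p\,\alpha\,\xi_e(k),\qquad 0\le k\le\ell.\tag{7}$$
Pulses are evaluated on $m(t),m(t+1),\dots$, and $\alpha>0$ is an amplitude. There are two choices of the base trajectory $\beta_p$.

**Design F (large flashes, $\sigma=\delta$).** Write $g(k)=K\xi_e(k)$. All agents use the same pulse $\beta$, determined by $\beta(\ell)=0$ and
$$K\beta(k)=c_{ij}+\sqrt\alpha\,\operatorname{sgn}g(k)-\alpha g(k),\qquad 1\le k\le\ell-n.\tag{8}$$
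This can be solved step by step, because the last entry of $K$ is $1$ and $g(k)$ is known one step ahead.

**Design S (small pulses, $\sigma=\sigma_*$).** The threshold is common, and $\beta_p(k)=\hat\theta_pv$.

The receiver's observation $o$ consists of the modes during the slot and the bits $s_{ij}$ received at times $t+1,\dots,t+\ell$. Let $P_\omega$ be its law when the sender's letter is $\omega$ and $m(t)\sim\pi$. For $\rho\in(0,1)$, define
$$\bar P=\rho P_1+(1-\rho)P_0,\qquad \imath(\omega,o)=\ln\frac{P_\omega(o)}{\bar P(o)},\qquad I_e=\frac{(1-4\epsilon)\rho\alpha^2h_e}{2\sigma^2}.\tag{9}$$
In Design S, the receiver computes $\imath$ from an estimate of the sender's level.

A *word* of length $L$ consists of $L$ independent Bernoulli($\rho$) letters. It is sent in $L$ consecutive slots. A word *passes* if $\sum_{l=1}^L\imath(\omega_l,o_l)\ge LI_e$.

### B. Consensus controller

Fix $\mu\in(1,2]$, and put
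$$t_r=\lceil e^{\mu^r}\rceil,\qquad Q_r=\lceil e^{\mu^{r+2}/2}\rceil,\qquad \mathcal M_r=\{a\in\mathbb Z:|a|\le N(MQ_r+1)\}.$$
Stage $r$ is the interval $t_r\le t<t_{r+1}$. Independently for each stage, the seed supplies a time $\tau_r\in[2t_r,t_{r+1}/2]$ with
$$\Pr(\tau_r=t)=\frac1{H_rt},\qquad H_r=(\mu-1)\mu^r+O(1).\tag{10}$$

A *transfer* of $a\in\mathcal M_r$ from $j$ to $i$ has three phases. For each phase, the seed supplies a fresh independent word for every element of $\mathcal M_r$. Agents that are not told to play a word use the letter $0$. The word lengths are
$$L_1=\Big\lceil\frac{(1+\epsilon)(\mu-1)\mu^{r+1}}{2I_e}\Big\rceil,\quad L_2=\Big\lceil\frac{(1+\epsilon)\mu^{r+2}}{I_e}\Big\rceil,\quad L_3=\Big\lceil\frac{2\mu^{r+2}}{\min(I_e,\kappa)}\Big\rceil,\tag{11}$$
where $\kappa$ is the constant in Lemma 2.

1. **Guess.** Agent $j$ sends the word of $a$. Let $a^-$ be the output of the same transfer in the previous stage. Agent $i$ lists the $a'\in\mathcal M_r$ with $|a'/Q_r-a^-/Q_{r-1}|\le N/Q_{r-1}$. Its guess $\hat a$ is the first listed number whose word passes, or $0$ if there is none.
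2. **Echo.** On the reverse link, $i$ sends the word of $\hat a$. At the same time, $j$ plays the word of $a$ and tests whether that word passes on the bits it receives from $i$.
3. **Repair.** If the test failed, $j$ sends the word of $a$. Otherwise it uses the letter $0$ throughout. Agent $i$ outputs the first element of $\mathcal M_r$ whose word passes, or $\hat a$ if there is none.

**Algorithm 1**

**Initiation:** The agents move to rest at level $0$, and all stored outputs are $0$. From a sufficiently large stage on, they repeat the following steps.

**Step 1 (rest):** Agent $i$ rests at $\hat\theta_i$ until $\tau_r$. In Design S, it also estimates the level of each tree neighbor $j$. To do so, it equates $F(c-\hat\theta_j)\Pr_\pi(\chi_e=1)$ with the fraction of times in $[t_r,2t_r)$ at which it received the bit $1$ from $j$. The estimate is clipped to $[-M,M]$.

**Step 2 (session):** In Design F, all agents first move to the origin in $n$ steps. Then $2(N-1)$ transfers take place in a fixed order along $G_*$, which has a fixed root. Going up, each agent sends its parent the sum of $\lfloor Q_rKx_i(0)\rfloor$ and the outputs obtained from its children. Going down, the root's total is relayed to everyone. Numbers are clipped to $\mathcal M_r$ before they are sent.

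**Step 3 (update):** Agent $i$ sets $\hat\theta_i$ to its copy of the total divided by $NQ_r$, clipped to $[-M,M]$. It moves to $\hat\theta_iv$ in $n$ steps, which ends the session.

A session *fails* if some transfer outputs a number other than its sender's. After a session that does not fail, all levels coincide and lie within $1/Q_r$ of $\theta$.

**Remark 2.** The common motion (8) creates no disagreement. Nor does a correct echo when $N=2$. The exact constants rest on these two facts.

## IV. MAIN RESULTS

### A. Information and disagreement

The first lemma shows that disagreement must accumulate across every partition of the network.

**Lemma 1.** Let Assumptions 1–2 hold, and fix an admissible protocol with one-bit or real-valued outputs. Let $x_i(0)=z_iv$, where the $z_i$ are independent and uniform on a nondegenerate interval $U\subset[-M,M]$. Suppose that an interval $U'$ and numbers $\sigma>0$, $\epsilon\in[0,1/2)$ and $t_0\ge n$ satisfy the following conditions.

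- On each link, the output laws for inputs $z,z'\in U'$ have divergence at most $(z-z')^2/(2\sigma^2)$.
- With probability at least $1-\epsilon$, $Kx_i(t)\in U'$ for all $i$ and all $t\ge t_0$.

Then, for every partition of the agents into $k\ge2$ parts with set of crossing edges $\partial$,
$$\sum_{e=\{i,j\}\in\partial}h_e\sum_{t=n}^TE\|x_i(t)-x_j(t)\|^2\ge(1-2\epsilon)\,k\,\sigma^2\ln T-O(1).\tag{12}$$

*Proof:* See Appendix I.

The next two lemmas describe Algorithm 1 under Assumptions 1–2.

**Lemma 2.** Take $\alpha$ large enough in Design F, or small enough in Design S. Then there are $\rho\in(0,1)$ and $\kappa,\zeta,C>0$ such that the following statements hold on every tree link, conditionally on any past.

i) A word of length $L$ that is independent of the observations passes with probability at most $e^{-LI_e}$.

ii) A fresh word of length $L$ that is sent fails to pass with probability at most $Ce^{-\kappa L}$. In Design S, this requires the estimate of the sender's level to be within $\zeta$ of that level.

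iii) In Design S, the estimate from Step 1 is within $\zeta$ except with probability $Ce^{-\kappa t_r}$.

*Proof:* See Appendix II-A.

Put $\varrho_r=\exp\{-(1+\epsilon/2)\mu^{r+2}\}$ and
$$\bar\Gamma=\frac{1+\epsilon}{1-4\epsilon}\,2\sigma^2W\Big[\Big(1-\frac1N\Big)\mu+\Big(1-\frac2N\Big)\frac{4\mu^2}{\mu-1}\Big].\tag{13}$$

**Lemma 3.** Fix a design with parameters from Lemma 2. For all sufficiently large $r$, uniformly in the initial states, the following statements hold.

i) Session $r$ lasts $O(\mu^r)$ steps and ends within its stage. Whatever happened in earlier stages, it fails with probability at most $\varrho_r$.

ii) Suppose that session $r-1$, possibly run with other values of $\alpha$ and $\rho$, fails with probability at most $\varrho_{r-1}$. Then, throughout stage $r$,
$$tE\Delta(t)\le\bar\Gamma+\epsilon,\qquad tE\|x_i(t)-\theta v\|^2\le C_0.$$
The constant $C_0$ does not depend on $r$. In Design S, it does not depend on $\alpha$ or $\rho$ either.

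*Proof:* See Appendix II-B.

### B. Mean square convergence

**Theorem 1.** Under Assumptions 1–2, for arbitrary thresholds,
$$\frac{\delta^2(W+w_{\max})}{\lambda_N}\le\Gamma_{\mathbb R}\le\Gamma_{\rm ms}\le36\,\delta^2W.\tag{14}$$
For two agents joined by the edge $e$,
$$\Gamma_{\mathbb R}=\Gamma_{\rm ms}=\frac{\delta^2}{h_e}.\tag{15}$$
The upper bounds are approached by protocols that use $O(\ln t)$ received bits up to time $t$.

*Proof:* i) *Lower bound.* We first draw a general conclusion from Lemma 1. For $e=\{i,j\}$, let
$$X_e=\frac1{\ln T}\sum_{t=n}^TE\|x_i(t)-x_j(t)\|^2.$$
For $0\le w<w_{\max}$, the edges of weight at most $w$ split the agents into $k(w)\ge2$ connected components. Every crossing edge has weight greater than $w$.

By Kruskal's algorithm, $G_*$ has exactly $k(w)-1$ edges of weight greater than $w$. Hence $\int_0^{w_{\max}}k(w)\,dw=W+w_{\max}$. Applying (12) to these finitely many partitions gives
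$$\sum_eX_e=\int_0^\infty\sum_{e:\,1/h_e>w}h_eX_e\,dw\ge(1-2\epsilon)\sigma^2(W+w_{\max})-o(1).$$

On the other hand, $\sum_{\{i,j\}\in G}\|x_i-x_j\|^2\le\lambda_N\Delta$, so $\limsup_T\sum_eX_e\le\lambda_N\Gamma$. Therefore
$$\Gamma\ge(1-2\epsilon)\,\sigma^2\,\frac{W+w_{\max}}{\lambda_N}.\tag{16}$$

For real-valued outputs, Lemma 1 applies with $U'=\mathbb R$, $\sigma=\delta$ and $\epsilon=0$. This proves the first inequality in (14). The second holds because $s_{ij}$ is a function of $y_{ij}$.

ii) *Upper bound.* Run Algorithm 1 with Design F. Its states are uniformly bounded for $t\ge n$. By Lemma 3, it is admissible and has $\Gamma\le\bar\Gamma+\epsilon$. Taking $\mu=2$ and $\epsilon\to0$ in (13) gives $36\delta^2W$.

For $N=2$, the second term in the bracket of (13) vanishes. Letting $\epsilon\to0$ and $\mu\to1$ gives $\delta^2/h_e$. This equals the lower bound, because $\lambda_2=2$ and $W=w_{\max}=1/h_e$.

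Finally, Design F uses bits only during sessions. Their total length up to time $t$ is $O(\ln t)$. ∎

### C. Almost sure convergence

Design F repeats large excursions forever. The next theorem gives the price of excluding them.

**Theorem 2.** Let Assumptions 1–2 hold, and let all thresholds equal $c$. Then
$$\frac{\sigma_*^2(W+w_{\max})}{\lambda_N}\le\Gamma_{\rm as}\le36\,\sigma_*^2W.\tag{17}$$
For two agents joined by the edge $e$, $\Gamma_{\rm as}=\sigma_*^2/h_e$.

*Proof:* i) *Lower bound.* Let $z_*$ attain the maximum in (5). By Taylor's formula, as $z,z'\to z_*$, the divergence between the one-bit output laws is $(1+o(1))(z-z')^2/(2\sigma_*^2)$.

Given $\sigma<\sigma_*$, choose an open interval $U'\ni z_*$ on which the first condition of Lemma 1 holds. Choose a nondegenerate closed interval $U\subset U'\cap[-M,M]$.

Then $\theta\in U$, and $Kx_i(t)\to\theta$ almost surely. So, for every $\epsilon>0$, the second condition holds with some $t_0$. Apply (16), and let $\epsilon\to0$ and $\sigma\to\sigma_*$.

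ii) *Upper bound.* Fix $\epsilon$, $\mu$ and the pulses. For each large integer $p$, Lemma 3 holds for Design S with $\alpha=1/p$ from some stage $r(p)$ on. Take $r(p)$ strictly increasing, and use $\alpha=1/p$ in the stages $r(p)\le r<r(p+1)$.

By Lemma 3, this protocol is admissible and has $\Gamma\le\bar\Gamma+\epsilon$. Since $\sum_r\varrho_r<\infty$, almost surely only finitely many sessions fail. The levels therefore converge to $\theta$. The amplitudes tend to zero, so $x_i(t)\to\theta v$ almost surely. Choosing $\epsilon$ and $\mu$ as in Theorem 1 completes the proof. ∎

**Remark 3.** The proofs work for any inner-product norm, provided it is used in both $\Delta$ and (4). A change of coordinates therefore gives both theorems for every controllable single-input pair $(A,B)$ in its original coordinates.

## V. DEPENDENCE ON THE MARKOVIAN SWITCHING LAW

The analysis in [1] replaces the switching topology by its stationary mean. The optimal constants depend on more than that mean. Define
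$$\pi_e=\sum_{u:\,e\in G_u}\pi_u,\qquad q_e=\max_u\sum_{u':\,e\in G_{u'}}p_{uu'},\qquad \|b\|_\infty=\max_{|s|=1}|b(s)|.$$
Thus $\pi_e$ is the long-run availability of $e$. The number $q_e$ is its availability one step after the most favorable mode.

**Lemma 4.** Under Assumption 1,
$$\frac{\max\{q_e,\ \pi_e\|b\|_\infty^2\}}{n}\le h_e\le\frac{q_e\|b\|_\infty^2}{n}.\tag{18}$$
In particular, $h_e=q_e$ when $n=1$. Under i.i.d. switching, including a fixed topology, $h_e=\pi_e\|b\|_\infty^2/n$.

*Proof:* The value $K\xi(t)$ is determined by the modes before time $t$. Hence $E_\pi[\chi_e(t)(K\xi(t))^2]\le q_eE_\pi(K\xi(t))^2$. Parseval's identity gives
$$\sum_t(K\xi(t))^2\le\|b\|_\infty^2\sum_t\eta(t)^2,$$
which proves the upper bound.

Deterministic pulses come arbitrarily close to equality in the last display. Their ratios in (4) therefore approach $\pi_e\|b\|_\infty^2/n$.

Next, let $u$ attain the maximum defining $q_e$. Take $\eta(1)=\mathbb 1_{\{m(0)=u\}}$, and $\eta(t)=0$ otherwise. The numerator in (4) is at least $\pi_uq_e$, and the denominator is $n\pi_u$.

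The special cases follow because $b\equiv1$ when $n=1$, and $q_e=\pi_e$ under i.i.d. switching. ∎

Consequently, among all chains with the same stationary distribution, i.i.d. switching minimizes every $h_e$ and maximizes $W$. Moreover, for any spanning tree $G'$ of $G$,
$$\Gamma_{\rm ms}\le36\,n\,\delta^2\sum_{e\in G'}\frac1{q_e}.\tag{19}$$
This bound contains none of $M$, $c_{ij}$, $\pi_{\min}$, or the algebraic connectivity.

**Remark 4.** The agents' motion depends on the modes only through the pulses. With deterministic pulses, a receiver needs to know only whether its own link is present, because the mode probabilities cancel in (9). The upper bounds then hold with $h_e$ replaced by $\pi_e\|b\|_\infty^2/n$. For fixed or i.i.d. topologies, both theorems therefore hold without global knowledge of the mode.

## VI. EXAMPLES

**Example 1 (same mean topology, different constants).** Consider two first-order agents. Their link is present in mode $1$ and absent in mode $0$, so each agent observes the mode directly. Theorem 1 and Lemma 4 give
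$$\Gamma_{\rm ms}=\frac{\delta^2}{\max\{p_{01},p_{11}\}}.$$

Let the link be present with stationary probability $\pi_1=0.01$. Under independent switching, $\Gamma_{\rm ms}=100\,\delta^2$. With $p_{11}=0.9$ and the same stationary distribution, $\Gamma_{\rm ms}=\delta^2/0.9$. The ratio between the two cases is unbounded as $\pi_1\to0$.

**Example 2 (the price of almost sure convergence).** Consider two agents of any order with a common threshold, and put $R=(|c|+M)/\delta$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For every switching law satisfying Assumption 1,
$$\frac{\Gamma_{\rm as}}{\Gamma_{\rm ms}}=\frac{\sigma_*^2}{\delta^2}\ge\frac{\Phi(R)\Phi(-R)}{\phi(R)^2}\sim\frac{\sqrt{2\pi}}{R}\,e^{R^2/2}\qquad(R\to\infty).$$

The ratio exceeds $1700$ at $R=4$. Thus an exponential penalty, like the one that $1/f_M$ represents in [1], is unavoidable under almost sure convergence. It disappears entirely under mean square convergence.

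## VII. CONCLUSION

For protocols that reach the exact average at the rate $O(1/t)$, with a shared seed and an observed topology, the optimal disagreement constant is a variance times a network weight. This is exact for two agents and holds within a degree factor in general. The variance is that of the noise under mean square convergence. It is the one-bit Cramér–Rao variance under almost sure convergence with a common threshold. The network weight is that of a minimum spanning tree of inverse Markov jump $H_\infty$ gains.

The exact constant for three or more agents remains open, as does the question of whether the shared seed can be removed. The construction is asymptotic and decodes by exhaustive search, so simpler protocols with comparable constants would also be of interest.

## APPENDIX I. THE PROOF OF LEMMA 1

By (2) and the choice of initial states, the second moments of the states are bounded uniformly over $t\ge0$.

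*Step 1: the transcript.* For part $l$, let $\Omega_l$ consist of its initial values and the noises on the links inside it. Put $\Omega=(\Omega_1,\dots,\Omega_k)$.

The transcript starts with the seed and the entire mode sequence, which are independent of $\Omega$. At each time $t$, it is extended as follows.

1. If $t\ge t_0$, each part posts a flag saying whether one of its agents has $Kx_i(t)\notin U'$. If any flag is raised, the transcript stops for good.
2. If the transcript has not stopped, the outputs of the crossing links present at time $t$ are appended.

The transcript serves only the analysis and does not affect the protocol. Let $\mathcal T_t$ be the transcript just before the outputs at time $t$ are appended. Let $\mathcal A_t$ be the event that it has not stopped by then.

On $\mathcal A_t$, the states of part $l$ at time $t$ are functions of $(\Omega_l,\mathcal T_t)$. Given $\Omega$ and the earlier entries, the law of each new entry thus depends on only one $\Omega_l$. The likelihood of the transcript factors over the parts. By Bayes' formula, $\Omega_1,\dots,\Omega_k$ are conditionally independent given $\mathcal T_t$.

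*Step 2: the information required.* Let $Z_l$ be the sum of $z_i/N$ over part $l$, and put $V_l=\operatorname{Var}(Z_l\mid\mathcal T_T)$. Then $\theta=\sum_lZ_l$.

Choose an agent $i$ outside part $l$. On $\mathcal A_T$, the variable $Kx_i(T)-\theta+Z_l$ is conditionally independent of $Z_l$. Hence, by (2),
$$E[\mathbb 1_{\mathcal A_T}V_l]\le E(Kx_i(T)-\theta)^2=O(1/T).$$
Also $V_l\le M^2$ and $\Pr(\mathcal A_T)\ge1-\epsilon$. Jensen's inequality on $\mathcal A_T$ gives
$$E\ln V_l\le-(1-\epsilon)\ln T+O(1).$$

The $Z_l$ are independent and have finite differential entropies. A variable of variance $V$ has differential entropy at most $\frac12\ln(2\pi eV)$. Therefore
$$I(\Omega;\mathcal T_T)\ge\sum_lI(Z_l;\mathcal T_T)\ge\frac k2(1-\epsilon)\ln T-O(1).\tag{A1}$$

*Step 3: the information supplied.* Expand $I(\Omega;\mathcal T_T)$ by the chain rule.

The flags contribute at most their joint entropy. They are determined by whether the transcript stops, when it stops, and the last flag vector. Their entropy is thus at most $\epsilon\ln T+O(1)$.

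The outputs before $t_0$ contribute $O(1)$, since the second moments are bounded.

For $t\ge t_0$, we use the fact that mutual information is at most the expected divergence from any reference law. On $\mathcal A_t$, take the product reference law in which each sender $j$ has the input $E[Kx_j(t)\mid\mathcal T_t]$. This input belongs to $U'$. The outputs at time $t$ therefore contribute at most
$$\frac1{2\sigma^2}\sum_{e=\{i,j\}\in\partial}E\Big[\mathbb 1_{\mathcal A_t}\chi_e(t)\big(\operatorname{Var}(Kx_i(t)\mid\mathcal T_t)+\operatorname{Var}(Kx_j(t)\mid\mathcal T_t)\big)\Big].$$

By conditional independence, the sum of the two variances is at most $E[(Kx_i(t)-Kx_j(t))^2\mid\mathcal T_t]$. Combining these bounds with (A1), and using $k\ge2$, gives
$$\sum_{e=\{i,j\}\in\partial}\sum_{t=n}^TE\big[\chi_e(t)(Kx_i(t)-Kx_j(t))^2\big]\ge(1-2\epsilon)k\sigma^2\ln T-O(1).\tag{A2}$$

*Step 4: the gain.* Multiplying a pulse by $\mathbb 1_{\{m(0)=u\}}$ gives another pulse, and $\pi_u>0$. So the inequality
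$$E\sum_t\chi_e(t)(K\xi(t))^2\le h_eE\sum_t\|\xi(t)\|^2$$
holds for every initial mode, and hence for every initial distribution.

Now fix the initial states, the seed and all the noises, which are independent of the modes. The sequence $\eta_i(t)-\eta_j(t)$ for $1\le t\le T$, extended by zero, defines a pulse $\xi$. This pulse equals $x_i(t)-x_j(t)$ for $n\le t\le T$. Each of its at most $2n$ other nonzero values has norm at most $\|\xi(n)\|$ or $\|\xi(T)\|$.

Applying the inequality and averaging over the fixed variables yields
$$\sum_{t=n}^TE\big[\chi_e(t)(Kx_i(t)-Kx_j(t))^2\big]\le h_e\sum_{t=n}^TE\|x_i(t)-x_j(t)\|^2+O(1).$$
Together with (A2), this proves (12). ∎

## APPENDIX II. THE PROOFS ABOUT THE ALGORITHM

### A. The proof of Lemma 2

Given the modes and the letter, the bits of a slot are independent. Thus $D(P_1\|P_0)=E_\pi\sum_k\chi_e(k)D_k$, where $D_k$ is the divergence between the two laws of bit $k$. There are finitely many mode histories in a slot, and $D_k=0$ whenever $g(k)=K\xi_e(k)=0$.

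In Design F, suppose that $g(k)>0$. By (8), the bit equals $0$ with probability $F(\sqrt\alpha)$ under letter $1$. Under letter $0$, that probability is $F(\sqrt\alpha-\alpha g(k))$.

For Bernoulli laws, $D(p\|q)\ge p\ln(1/q)-\ln2$. Also, $F(-x)\le e^{-x^2/(2\delta^2)}$ for $x\ge0$. Hence
$$D_k\ge(1-o(1))\frac{\alpha^2g(k)^2}{2\delta^2}\qquad(\alpha\to\infty).$$
The case $g(k)<0$ is symmetric.

In Design S, Taylor's formula gives
$$D_k\ge(1-o(1))\frac{\alpha^2g(k)^2}{2\sigma_*^2}\qquad(\alpha\to0),$$
uniformly over levels in $[-M,M]$.

By (6), in either design we may fix $\alpha$ so that $D(P_1\|P_0)\ge(1-2\epsilon)\alpha^2h_e/(2\sigma^2)$. The stationary mean of $\imath$ for the letter actually sent is
$$\rho D(P_1\|P_0)-D(\bar P\|P_0)\ge\rho D(P_1\|P_0)-\rho^2\sum_o\frac{(P_1(o)-P_0(o))^2}{P_0(o)}.$$
The last sum is bounded uniformly in the level. For small $\rho$, the mean is therefore at least $(1-3\epsilon)\rho\alpha^2h_e/(2\sigma^2)$, which exceeds $I_e$.

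In Design S, $\imath$ is uniformly continuous in the estimated level. So the mean still exceeds $I_e$ by a fixed margin when the estimation error is at most some $\zeta>0$.

i) For every $o$, the average of $e^{\imath(\omega,o)}$ over a Bernoulli($\rho$) letter is $1$. This holds whichever level is used to compute $\imath$. Markov's inequality gives the claim.

ii) Let $u_l$ be the mode at the start of slot $l$. Let $\psi(u)$ be the mean score of a slot that starts in mode $u$, and put $\bar\psi=\sum_u\pi_u\psi(u)$. By Assumption 1, the series
$$\varphi=\sum_{l\ge0}(\Pi^{l\ell}\psi-\bar\psi)$$
converges and is uniformly bounded. It satisfies $\varphi-\Pi^\ell\varphi=\psi-\bar\psi$. Consequently, the variables
$$\imath(\omega_l,o_l)-\bar\psi+\varphi(u_{l+1})-\varphi(u_l)$$
are bounded martingale differences. Since $\bar\psi$ exceeds $I_e$ by a fixed margin, the Azuma–Hoeffding inequality gives the claim.

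iii) Apply the same martingale argument, with one-step slots, to the indicator that the bit $1$ is received. Its stationary mean is $\pi_eF(c-\hat\theta_j)$. This function of the level has a Lipschitz inverse on $[-M,M]$. The claim follows after reducing $\kappa$ if necessary. ∎

### B. The proof of Lemma 3

All estimates are uniform in the initial states and in $\tau_r$. Constants may depend on the design parameters unless stated otherwise.

i) By (11), the session has a deterministic length $S_r=O(\mu^r)=o(t_r)$. It therefore ends within its stage. By Lemma 2 iii), inaccurate level estimates have negligible probability.

When the level estimates are accurate, a transfer can give a wrong output only in three ways.

- The guess is wrong, but the word of $a$ passes in the echo phase. That word is independent of the observations, which are generated by the word of $\hat a$. The probability is at most $e^{-L_2I_e}\le e^{-(1+\epsilon)\mu^{r+2}}$.
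- A word that was not sent passes in the repair phase. The probability is at most $|\mathcal M_r|e^{-L_3I_e}=O(e^{-3\mu^{r+2}/2})$.
- A word sent in the repair phase does not pass. The probability is at most $Ce^{-\kappa L_3}=O(e^{-2\mu^{r+2}})$.

None of these bounds requires earlier sessions to be correct. A union bound over the $2(N-1)$ transfers gives a failure probability of at most $\varrho_r$ for large $r$.

ii) Fix $t$ in stage $r$. We treat separately the times outside and inside the session.

*Outside the session.* The states are bounded. Sessions $r-1$ and $r$ are both correct except with probability $\varrho_{r-1}+\varrho_r=o(1/t)$.

When both are correct, resting agents agree and lie within $\|v\|/Q_{r-1}\le\|v\|/\sqrt t$ of $\theta v$. This case contributes $o(1/t)$ to $E\Delta(t)$. It contributes at most $(\|v\|^2+o(1))/t$ to $E\|x_i(t)-\theta v\|^2$.

*Clean sessions.* Call session $r$ *clean* if session $r-1$ was correct, every guess in session $r$ is right, every echo test passes, and no word passes in a repair phase.

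Suppose that session $r-1$ and the earlier transfers of session $r$ were correct. Then $a/Q_r$ and $a^-/Q_{r-1}$ both lie in $[Z-N/Q_{r-1},Z]$, where $Z$ is the corresponding sum of compressed initial states. So $a$ is on the receiver's list.

The list has $O(Q_r/Q_{r-1})=O(e^{(\mu-1)\mu^{r+1}/2})$ elements. By Lemma 2 and (11), the guess is wrong with probability $o(1)$. The echo and repair conditions also fail with probability $o(1)$. Hence, given $\tau_r$, the session is clean with probability $1-o(1)$.

*Inside the session.* By (10), for $1\le s\le S_r$,
$$\Pr(\tau_r=t-s)\le\frac{1+o(1)}{H_rt}.\tag{B1}$$
Since $S_r/H_r=O(1)$, time $t$ falls inside the session with probability $O(1/t)$. Unclean sessions therefore contribute $o(1/t)$ to both errors.

In a clean session, all base trajectories coincide. If $p$ agents are displaced from the base by a vector $\xi$, then $\Delta=p(1-p/N)\|\xi\|^2$. Let $\omega$ be the current letter of the word of the correct message. At step $k$ of a slot on edge $e$,
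$$\Delta=\begin{cases}(1-1/N)\,\omega\,\alpha^2\|\xi_e(k)\|^2&\text{in a guess phase},\\ 2(1-2/N)\,\omega\,\alpha^2\|\xi_e(k)\|^2&\text{in an echo phase}.\end{cases}$$
At all other times in a clean session, $\Delta=0$.

We now bound the indicator of cleanliness by $1$. Given $\tau_r$, the letter $\omega$ is Bernoulli($\rho$) and independent of the modes. The mode at the start of each slot has law at most $(1+o(1))\pi$, because $\tau_r\ge2t_r$ is independent of the chain.

Sum over the offsets $s$, using (B1) and (6). Each tree edge carries two transfers, so
$$tE\Delta(t)\le\frac{1+o(1)}{H_r}\sum_{e\in G_*}2\rho\alpha^2\Big[\Big(1-\frac1N\Big)L_1+2\Big(1-\frac2N\Big)L_2\Big]+o(1).\tag{B2}$$

By (9)–(11), as $r\to\infty$,
$$\frac{\rho\alpha^2L_1}{H_r}\to\frac{1+\epsilon}{1-4\epsilon}\,\frac{\sigma^2}{h_e}\,\mu,\qquad \frac{\rho\alpha^2L_2}{H_r}\to\frac{1+\epsilon}{1-4\epsilon}\,\frac{\sigma^2}{h_e}\,\frac{2\mu^2}{\mu-1}.\tag{B3}$$
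The right side of (B2) thus tends to $\bar\Gamma$, which proves the first bound.

*Distance to the target.* In Design F, the states are bounded and the session contains $t$ with probability $O(1/t)$. This gives the second bound.

In Design S, an agent in a clean session satisfies
$$\|x_i(t)-\theta v\|^2\le\frac{2\|v\|^2}{Q_{r-1}^2}+2\omega\alpha^2\|\xi_e(k)\|^2,$$
where the last term is absent outside the guess and echo phases. Repeat the summation that led to (B2). Since the limits in (B3) involve neither $\alpha$ nor $\rho$, the resulting constant $C_0$ is independent of both. ∎
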